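\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\allowdisplaybreaks

\title{Model-Free Feedback Constrained Optimization Through Unknown and Unmeasured Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that a plant can be steered to the solution of a smooth convex program even when its hard constraints are unknown. The actuator replaces each command in $\R^n$ by its Euclidean projection onto an unknown compact convex set, and the projected input is never observed. The controller reads only the resulting values of the objective and of $m$ constraint functions. It knows bounds on the problem scale and on the multipliers, and one ball of relative radius $r$ inside the set. For fixed bounds, our controller finds an $\epsilon$-solution with high probability using $\tilde O((n/r^2+m)/(r\epsilon))$ measurements. The dependence on $1/\epsilon$ is polylogarithmic for strongly convex objectives. The design rests on a reciprocity principle: along a suitable ramp of commands, the gradient of the measured output reveals the velocity of the hidden input. We also prove that $e^{\Omega(n)}$ measurements are needed if the known ball is replaced by a known feasible point, or if the projection uses an unknown well-conditioned metric. Without smoothness, $e^{\Omega(\sqrt n)}$ measurements are needed when commands are bounded and measurement errors are of the order $n^{-1/2}$ that our controller tolerates.
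\end{abstract}

\section{Introduction}

This paper asks how little a feedback controller needs to know in order to drive a physical system to an optimal steady state. In \emph{feedback optimization} \cite{survey}, measurements take the place of a plant model, and constraints are of two kinds. \emph{Asymptotic constraints} have to hold in steady state. \emph{Hard constraints}, such as actuator limits, have to hold at all times. Chen, Poveda and Li \cite{cpl,cpl2} handle both with their projected primal-dual zeroth-order dynamics (P-PDZD), which uses only values of the objective and of the asymptotic constraints. One piece of the model remains in that design: the controller must know the hard constraint set $\sX$ and project onto it.

When the hard constraints come from saturation, the plant already performs this projection. It is then natural to drop $\sX$ from the controller, but two obstacles arise. The first is \emph{windup}. The map from commands to measured cost is nonconvex and is flat along every outward normal of $\sX$, so it can have open sets of suboptimal local minima. The second is that \emph{saturation can be invisible}. A command may leave $\sX$ with no trace in the outputs, so the controller cannot test whether a command was executed as issued.

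Anti-windup designs remove the need for a formula for $\sX$ by measuring the saturated input. Hauswirth, D\"orfler and Teel \cite{aw1,aw2} show that feeding back the difference between the command and its projection approximates projected dynamics. Extremum seeking with saturation likewise uses the limits or the saturated signal \cite{tan,silva}. He et al.\ \cite{he} observe that their model-free controller can be run through a saturation, because Lipschitz continuity is preserved. Its guarantee concerns stationarity of a smoothed composite cost, which does not exclude the flat regions above. The same flatness is called action aliasing in reinforcement learning with safety filters, where the usual remedy penalizes the distance between the proposed and the executed action \cite{markgraf}.

In derivative-free optimization, a convex feasible set is typically accessed through a projection oracle \cite{hough,norkin}, a membership oracle \cite{gls}, or measured constraint functions \cite{usmanova}. None of these is available for $\sX$ in our setting. To our knowledge, no polynomial bound for reaching a global optimum was known when a general convex saturation is both unknown and unmeasured.

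In this paper, we prove such a bound for a sampled-data method that we call the reciprocal zeroth-order controller (RZC). It applies to Euclidean saturation and smooth outputs, given one ball inside $\sX$ and bounds on the scale and the multipliers. The contributions are as follows.
\begin{itemize}
\item[1)] \emph{(Reciprocity).} The projected gradient step used by the P-PDZD can be reconstructed from output values, with an error proportional to the length of the step plus an adjustable additive term (Lemma~\ref{lem:rec}).
\item[2)] \emph{(Global Optimality).} For convex problems, the number of measurements is linear in $n$, $m$ and $1/\epsilon$, up to logarithms and a factor $r^{-3}$, where $r$ is the relative radius of the ball. It is polylogarithmic in $1/\epsilon$ under strong convexity (Theorem~\ref{thm:main}). Without convexity, an $\epsilon$-stationary point of the penalized problem is reached at rate $\epsilon^{-2}$ (Theorem~\ref{thm:nc}). These are the exponents of the projected gradient method with known $\sX$.
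\item[3)] \emph{(Robustness).} For fixed accuracy and geometry, the guarantees hold under adversarial measurement errors of order $n^{-1/2}$. They extend to exponentially settling plants with random sensor noise (Corollary~\ref{cor:dyn}).
\item[4)] \emph{(Fundamental Limits).} The interior ball and the known metric are each necessary for a polynomial bound, even for linear costs and exact measurements. Smoothness is necessary at the command range and error level of the RZC (Theorem~\ref{thm:lb}).
\end{itemize}

Section~\ref{sec:prob} states the problem, Section~\ref{sec:alg} develops the controller, and Section~\ref{sec:perf} gives its guarantees. Section~\ref{sec:lb} presents the lower bounds, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\smallskip
\noindent\textbf{Notations.} $\|\cdot\|$ is the Euclidean norm, $\B$ is the closed unit ball, and $[m]:=\{1,\dots,m\}$. $P(u)$ is the point of $\sX$ nearest to $u$. $\Delta$ is the probability simplex in $\R^{m+1}$, indexed by $0,\dots,m$. $\tilde O$ hides polylogarithmic factors in all parameters. We assume $n\ge2$ and allow $m=0$.

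\section{Problem Formulation and Application Examples}\label{sec:prob}

\subsection{Problem Formulation}

We consider the problem
\begin{equation}\label{eq:prob}
f^*:=\min_{x\in\sX} f(x)\quad\text{s.t.}\quad g_j(x)\le0,\ \ j\in[m],
\end{equation}
where $\sX\subset\R^n$ is compact and convex. A point $x\in\sX$ is an \emph{$\epsilon$-solution} if $f(x)\le f^*+\epsilon$ and $g_j(x)\le\epsilon$ for all $j$.

\begin{assumption}\label{ass:info}
(Available Information). When the controller issues a command $u\in\R^n$, the plant applies the input $P(u)$. One measurement returns $f(P(u))$ and $g_1(P(u)),\dots,g_m(P(u))$, each with an arbitrary error of magnitude at most $\tau$. The input $P(u)$ is not observed. The set $\sX$ is unknown, except for a number $r\in(0,1]$ such that $r\B\subseteq\sX\subseteq\B$.
\end{assumption}

\begin{remark}\normalfont
Three points about this setting are worth noting.
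\begin{itemize}
\item[1)] The inclusions are a normalization. If $\sX$ lies between known concentric balls of radii $r_0$ and $R_0$, a translation and a scaling give $r=r_0/R_0$. The inner ball is a nominal operating range that is known not to saturate.
\item[2)] The applied input always satisfies the hard constraints. The difficulty lies in reaching optimality.
\item[3)] In general $\sX$ cannot be identified. If $m=0$, $f(x)=x_1$ and $\sX=[-\frac12,\frac12]\times\mathcal Z$, the measurements do not depend on $\mathcal Z$. Hence one cannot simulate a membership oracle.
\end{itemize}
\end{remark}

\subsection{Application Examples}

\subsubsection{Voltage Control With Third-Party Devices}
An operator sends power set-points to devices and observes voltages and a metered cost. The capability of a device may depend on private ratings or on the available solar power. If each device executes the nearest admissible set-point without reporting it, the joint input is the projection onto an unknown product set. Clipping at unknown upper and lower limits is a special case.

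\subsubsection{Tuning Behind a Safety Filter}
A protective layer replaces a proposed action by the nearest action in a fixed convex safe set \cite{markgraf}. An outer loop that sees only the resulting performance faces Assumption~\ref{ass:info}.

\section{Model-Free Feedback Algorithm Design}\label{sec:alg}

In this section, we first establish the reciprocity principle and then build the controller on it. We use two assumptions.

\begin{assumption}\label{ass:smooth}
Each of $f,g_1,\dots,g_m$ is continuously differentiable near $\sX$. On $\sX$, its absolute value and the norm of its gradient are at most $1$, and its gradient is $1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:cvx}
The functions $f,g_1,\dots,g_m$ are convex on $\sX$. Problem \eqref{eq:prob} is feasible and has a Lagrange multiplier vector of $\ell_1$-norm at most $\Lambda-1$, for a known $\Lambda\ge1$.
\end{assumption}

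The constants in Assumption~\ref{ass:smooth} are obtained by dividing the outputs by a known bound. If some point of $\sX$ has $g_j\le-\gamma<0$ for all $j$, then $\Lambda=1+2/\gamma$ suffices. The origin need not satisfy the asymptotic constraints.

Define
\[
\phi_0:=\frac{f}{1+\Lambda},\quad \phi_j:=\frac{f+\Lambda g_j}{1+\Lambda},\quad \phi:=\max_{0\le j\le m}\phi_j,
\]
and $\phi^*:=\min_\sX\phi$. For $\lambda\in\Delta$, the function $\phi_\lambda:=\sum_j\lambda_j\phi_j$ is a scaled Lagrangian. It satisfies the bounds of Assumption~\ref{ass:smooth}. The composite maps $F_j:=\phi_j\circ P$ and $F_\lambda:=\phi_\lambda\circ P$ are measured with error at most $\tau$.

Let $g_+:=\max\{0,g_1,\dots,g_m\}$. Under Assumption~\ref{ass:cvx}, we have $f+(\Lambda-1)g_+\ge f^*$ on $\sX$. Hence $(1+\Lambda)\phi^*=f^*$, and for $x\in\sX$,
\begin{equation}\label{eq:pen}
\phi(x)-\phi^*\le\frac{\epsilon}{1+\Lambda}\ \Longrightarrow\ x\text{ is an $\epsilon$-solution}.
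\end{equation}

\subsection{The Reciprocity Principle}

The primal vector field in \cite{cpl} is proportional to $P(x-\alpha\xi)-x$, where $\xi$ estimates the Lagrangian gradient at $x$. If $x$ is interior to $\sX$, small probes give $\xi$. The command $x-\alpha\xi$ then makes the plant apply $P(x-\alpha\xi)$, but the controller does not learn where that point is. We recover it from the following classical facts; see \cite{fp} for the derivative of $P$.

\begin{lemma}\label{lem:proj}
The map $P$ is $1$-Lipschitz. At almost every $u$ it has a Jacobian $J(u)$, which satisfies
\[
J(u)=J(u)^\top,\quad \|J(u)\|\le1,\quad J(u)\,(u-P(u))=0.
\]
For $x\in\sX$, the length $\|P(x-s\xi)-x\|$ is nondecreasing in $s\ge0$.
\end{lemma}

Suppose for a moment that $\phi_\lambda$ is affine with gradient $\xi$. Along the ramp $u(s)=x-s\xi$, the hidden input has velocity $-J\xi$. The measured map has gradient $\nabla F_\lambda=J^\top\xi$. Since $J$ is symmetric, for almost every $x\in\sX$,
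\begin{equation}\label{eq:ideal}
P(x-\alpha\xi)-x=-\int_0^\alpha\nabla F_\lambda(x-s\xi)\,ds .
\end{equation}
The right-hand side involves only the measured map. The next lemma gives the version of \eqref{eq:ideal} that we need for nonlinear outputs and finite probes.

\begin{lemma}\label{lem:rec}
(Reciprocity). Let Assumption~\ref{ass:smooth} hold. Let $x\in\sX$, $\lambda\in\Delta$, $0<\rho<\alpha\le\frac12$ and $\|\xi-\nabla\phi_\lambda(x)\|\le2\rho$. Put $p:=P(x-\alpha\xi)$ and $h:=\|p-x\|+3\rho$, and let $\zeta$ be uniform in $\rho\B$. Then
\begin{equation}\label{eq:rec}
\Big\|p-x+\int_\rho^\alpha\E\,\nabla F_\lambda(x-s\xi+\zeta)\,ds\Big\|\le\alpha h+4\rho .
\end{equation}
Moreover, for $0<s\le\alpha$, the map $F_\lambda$ is $\frac{(1+\alpha)h}{s}$-Lipschitz on $x-s\xi+\rho\B$.
\end{lemma}

Both bounds scale with the step $\|p-x\|$ rather than with $\|\xi\|$. This matters at a saturated optimum, where the step vanishes and the gradient does not. The factor $1/s$ suggests sampling the ramp with density proportional to $1/s$. The sampling error is then also proportional to the step. A small contraction toward the origin can therefore restore interiority without undoing the progress.

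\subsection{The Reciprocal Zeroth-Order Controller}

The controller uses two standard subroutines.

A \emph{probe} of a measured map $F$ at $u$ draws a uniformly random orthonormal basis $\omega_1,\dots,\omega_n$. It takes $2n$ measurements and returns
\[
G[F](u):=\sum_{l=1}^n\frac{F(u+\rho\omega_l)-F(u-\rho\omega_l)}{2\rho}\,\omega_l .
\]
This is the spherical gradient estimator of \cite{ny,fkm,shamir}, averaged over a basis.

A \emph{robust mean} \cite{ny} forms $M$ averages, each of $N$ independent samples. Around each average it takes the smallest ball containing more than half of the averages. It returns an average whose ball is smallest.

Let $\theta:=r/100$. Choose a step $\alpha\in(0,\theta]$, a tolerance $\sigma\in(0,1]$ and a failure probability $\delta\in(0,1)$. Set
\begin{gather*}
\rho:=\frac{r\alpha\sigma}{16},\qquad \ell:=\ln\frac{\alpha}{\rho},\qquad N:=\Big\lceil\frac{144\,\ell^2}{\theta^2}\Big\rceil,\\
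I:=1+\Big\lceil5m\ln\frac1\rho\Big\rceil,\quad M_k:=\Big\lceil8\ln\frac{2(m+2)(k+1)^2}{\delta}\Big\rceil .
\end{gather*}
The admissible measurement error is
\begin{equation}\label{eq:tau}
\tau\le\tau^*:=\frac{\rho^2}{6\ell\sqrt n}.
\end{equation}

The RZC starts at $x_0=0$. Round $k\ge0$ consists of four steps, with $x=x_k$ and $M=M_k$.

\smallskip
\noindent\textbf{Step 1) (Gradients).} Measure the outputs at $x$. For $j=0,\dots,m$, let $\xi_j$ be a robust mean of $G[F_j](x)$, using the same commands for all $j$. Write $\xi_\lambda:=\sum_j\lambda_j\xi_j$.

\smallskip
\noindent\textbf{Step 2) (Multipliers).} Put $\Delta_1:=\Delta$. For $i=1,\dots,I$, let $\lambda^i$ be the centroid of $\Delta_i$. Issue the command $x-\alpha\xi_{\lambda^i}$, and let $y^i$ be the measured value of $(F_0,\dots,F_m)$. End the loop if all entries of $y^i$ are equal. Otherwise set
\[
\Delta_{i+1}:=\{\lambda\in\Delta_i:\langle y^i,\lambda-\lambda^i\rangle\ge0\}.
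\]
After the loop, find a probability vector $w$ on the visited indices that minimizes $\max_{\lambda\in\Delta}\sum_iw_i\langle y^i,\lambda-\lambda^i\rangle$. This is a linear program.

\smallskip
\noindent\textbf{Step 3) (Ramp).} Draw $i$ from $w$, and independently draw $s$ with density $1/(\ell s)$ on $[\rho,\alpha]$. Form the sample
\[
Z:=-\ell s\,G[F_{\lambda^i}](x-s\xi_{\lambda^i}).
\]
Let $\hat Z$ be a robust mean of independent samples of $Z$.

\smallskip
\noindent\textbf{Step 4) (Contraction).} Set
\[
x_{k+1}:=\frac{x+\hat Z}{1+t},\qquad t:=\frac{3\theta\|\hat Z\|+8\rho}{r}.
\]

Round $k$ uses at most $1+I+4nNM_k=\tilde O(n/r^2+m)$ measurements. We count measurements only, and we have not optimized the constants or the computation of centroids.

\begin{remark}\normalfont
Step 2 is the center-of-gravity method with an accuracy certificate in the sense of \cite{nor}. It is trivial for $m=0$. We use it in place of the dual integrator of \cite{cpl}, which can cycle under convexity alone. For $f(x)=x$, $g_1(x)=-x$ and $\sX=[-1,1]$, the primal-dual gradient dynamics is a harmonic oscillator near the saddle point $(0,1)$.
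\end{remark}

\section{Performance Analysis of RZC}\label{sec:perf}

In this section, we analyze one round, derive the global guarantees, and then treat plant dynamics and noise.

\subsection{Convergence Analysis}

For $x\in\sX$, define the proximal point
\begin{equation}\label{eq:prox}
\bar x:=\arg\min_{z\in\sX}\Big\{\phi(z)+\frac{\|z-x\|^2}{2\alpha}\Big\}.
\end{equation}
It is unique even without convexity, because $\phi+\frac12\|\cdot\|^2$ is convex and $\alpha<1$. The RZC follows the proximal point method \cite{rock} and keeps its state inside the unknown set.

\begin{proposition}\label{prop:round}
Under Assumptions~\ref{ass:info} and~\ref{ass:smooth} and condition \eqref{eq:tau}, with probability at least $1-\delta$, the following holds for all $k\ge0$:
\begin{equation}\label{eq:round}
x_k+\rho\B\subseteq\sX,\qquad \|x_{k+1}-\bar x_k\|\le\tfrac17\|\bar x_k-x_k\|+\alpha\sigma,
\end{equation}
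and every command of round $k$ lies in $x_k+3\alpha\B\subset2\B$.
\end{proposition}

\begin{theorem}\label{thm:main}
(Global Optimality). Let Assumptions~\ref{ass:info}--\ref{ass:cvx} hold, let $\epsilon\in(0,1)$, and put $\epsilon':=\epsilon/(1+\Lambda)$. Each statement below holds with probability at least $1-\delta$, provided \eqref{eq:tau} holds for its parameters.
\begin{itemize}
\item[1)] Take $\alpha=\theta$, $\sigma=\epsilon'/12$ and $K=\lceil34/(\alpha\epsilon')\rceil$. Among $x_0,\dots,x_{2K-1}$, a point with the least measured value of $\phi$ is an $\epsilon$-solution. The number of measurements is
\[
\tilde O\Big(\Big(\frac n{r^2}+m\Big)\frac{\Lambda}{r\epsilon}\Big).
\]
\item[2)] Suppose also that $f$ is $\mu$-strongly convex, and put $\mu':=\mu/(1+\Lambda)$. Take $\alpha=\theta$, $\sigma=\epsilon'\sqrt{\mu'}/6$ and $K=\lceil\frac4{\alpha\mu'}\ln\frac8{\epsilon'^2}\rceil$. Then $x_K$ is an $\epsilon$-solution. The number of measurements is
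\[
\tilde O\Big(\Big(\frac n{r^2}+m\Big)\frac{\Lambda}{r\mu}\Big).
\]
\item[3)] Take $\alpha=\min\{\theta,\epsilon'/15\}$ and $\sigma=\epsilon'/12$, and run the controller forever. In every round $k\ge48/(\alpha\epsilon')$, every applied input is an $\epsilon$-solution, including those used for probing.
\end{itemize}
\end{theorem}

In parts 1) and 2), the returned point lies in $\sX$, so it is applied unchanged when commanded. Part 3) is a practical convergence guarantee for a controller that never stops probing.

Steady-state maps such as those of power flow need not be convex. In that case we use the usual stationarity measure $\|\bar x-x\|/\alpha$ \cite{dp}. If it is at most $\epsilon$, then $x$ is within $\alpha\epsilon$ of a point where $\phi$ plus the indicator of $\sX$ has a subgradient of norm at most $\epsilon$.

\begin{theorem}\label{thm:nc}
(Nonconvex Outputs). Let Assumptions~\ref{ass:info} and~\ref{ass:smooth} hold, and fix any $\Lambda\ge1$ and $\epsilon\in(0,1)$. Take $\alpha=\theta$, $\sigma=\epsilon/10$ and $K=\lceil30/(\alpha\epsilon^2)\rceil$, and assume \eqref{eq:tau}. With probability at least $1-\delta$, any $k<K$ that minimizes $\|x_{k+1}-x_k\|$ satisfies $\|\bar x_k-x_k\|/\alpha\le\epsilon$. The number of measurements is $\tilde O((n/r^2+m)/(r\epsilon^2))$.
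\end{theorem}

Proposition~\ref{prop:round} is proved in Appendix~\ref{app:round}, and the two theorems in Appendix~\ref{app:main}.

\subsection{Robustness to Plant Dynamics and Noise}

The errors in Assumption~\ref{ass:info} may depend arbitrarily on the history. They can therefore absorb plant transients.

\begin{corollary}\label{cor:dyn}
Suppose that, whatever the past inputs, holding a command for time $s$ brings every output within $Ce^{-s/s_0}$ of its steady-state value, where $C\ge1$ and $s_0>0$ are known. Suppose that readings carry independent zero-mean sub-Gaussian noise with known parameter $\varsigma>0$. Let $T$ be the measurement budget of Theorem~\ref{thm:main}, part 1) or 2), or of Theorem~\ref{thm:nc}. Implement each measurement by waiting $s_0\ln(2C/\tau^*)$ and then averaging
\[
\big\lceil8(\varsigma/\tau^*)^2\ln(2(m+1)T/\delta)\big\rceil
\]
readings. Then the corresponding conclusion holds with probability at least $1-2\delta$.
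\end{corollary}

Indeed, each transient is at most $\tau^*/2$. By a union bound, every averaged noise term is also at most $\tau^*/2$, except with probability $\delta$.

\section{Fundamental Limits}\label{sec:lb}

Linear growth in $n$ is unavoidable even when $\sX=\B$ is known. For a linear cost with a uniformly random unit gradient, $T\le n$ measurements reveal only a component of mean square norm at most $T/n$. The next theorem concerns the three structural hypotheses of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lb}
(Lower Bounds). Let $n\ge3$ and $m=0$. In each case below there is a distribution of plants with $\sX\subseteq\B$ and the following property. Any randomized controller that takes $T$ measurements and then issues a final command attains a cost below $f^*+\frac18$ with probability at most $(T+1)\beta$.
\begin{itemize}
\item[1)] (No Known Interior Point). The cost is linear with unit gradient, the saturation is $P$, and measurements are exact. The set $\sX$ contains the origin and a ball of radius $\frac16$ with unknown center. Here $\beta=4e^{-n/50}$.
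\item[2)] (Unknown Metric). The cost is the known function $-x_1$, $\frac1{24}\B\subseteq\sX$, and measurements are exact. The plant applies the nearest point of $\sX$ in the norm $(x^\top Wx)^{1/2}$, where $W$ is unknown and has eigenvalues in $[\frac13,3]$. Here $\beta=e^{-9(n-1)/50}$.
\item[3)] (Nonsmooth Cost). Assumption~\ref{ass:info} holds with $r=\frac18$ and any given $\tau\in(0,\frac12]$. The cost is convex, $1$-Lipschitz and bounded by $1$, and commands are restricted to $2\B$. Here $\beta=2e^{-(n-1)\tau/2}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lb}. Cases 1) and 2) allow commands of any size. In case 3), any error level of order $n^{-1/2}$ forces $e^{\Omega(\sqrt n)}$ measurements. This is the order of $\tau^*$ for fixed $r$ and $\epsilon$, and the RZC needs only commands in $2\B$. The hardness comes from the hidden saturation. On a known well-rounded set, nonsmooth convex costs can be minimized to fixed accuracy in polynomial time when the errors are a small constant times $n^{-1/2}$ \cite{rl}.

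\section{Conclusion}\label{sec:con}

In this paper, we removed the hard constraint set from the information needed for model-free feedback optimization. For Euclidean saturation and smooth convex outputs with known bounds, one interior ball suffices to reach a global optimum with polynomially many measurements. The saturated input never has to be observed. Several questions remain open. We do not know whether the factor $r^{-3}$ can be reduced, or whether the accelerated rate $\epsilon^{-1/2}$ available for known $\sX$ is attainable. Nonsmooth costs with exact measurements are not settled by Theorem~\ref{thm:lb}.

\appendices
\section{Lemmas and Proofs}

\subsection{Proofs of Lemmas~\ref{lem:proj} and~\ref{lem:rec}}

\emph{Proof of Lemma~\ref{lem:proj}.} The projection is nonexpansive, so it is differentiable almost everywhere, with $\|J\|\le1$. It is the gradient of $u\mapsto\max_{z\in\sX}\{\langle u,z\rangle-\frac12\|z\|^2\}$. Hence $J$ is a second derivative and is symmetric. Since $P$ is constant on the ray from $P(u)$ through $u$, we have $J(u)(u-P(u))=0$.

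For $s>0$, the point $p_s:=P(x-s\xi)$ minimizes $\langle\xi,z\rangle+\|z-x\|^2/(2s)$ over $\sX$. For $s<s'$, compare $p_s$ with $p_{s'}$ in both problems and add the inequalities. This gives
\[
\Big(\frac1s-\frac1{s'}\Big)\big(\|p_{s'}-x\|^2-\|p_s-x\|^2\big)\ge0,
\]
which proves the monotonicity. \hfill$\square$

\smallskip
\emph{Proof of Lemma~\ref{lem:rec}.} Let $u=x-s\xi+\zeta$ with $0<s\le\alpha$ and $\|\zeta\|\le\rho$. By Lemma~\ref{lem:proj}, $\|P(u)-x\|\le\|p-x\|+\rho$. Hence $\|\nabla\phi_\lambda(P(u))-\xi\|\le h$. Where $J=J(u)$ exists, symmetry gives $\nabla F_\lambda(u)=J\nabla\phi_\lambda(P(u))$, so
\begin{equation}\label{eq:a1}
\|\nabla F_\lambda(u)-J\xi\|\le h.
\end{equation}
Since $J(u-P(u))=0$, we also have
\[
sJ\xi=J(x+\zeta-u)=J(x+\zeta-P(u)).
\]
The last vector has norm at most $h$. Thus $s\|\nabla F_\lambda(u)\|\le(1+\alpha)h$ almost everywhere in the ball. As $F_\lambda$ is Lipschitz, this proves the second claim.

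By Fubini's theorem, for almost every $\zeta$ the Jacobian exists at $x-s\xi+\zeta$ for almost every $s$. Integrating the derivative of the Lipschitz path $s\mapsto P(x-s\xi+\zeta)$ gives
\begin{multline*}
-\int_\rho^\alpha\E\,J(x-s\xi+\zeta)\,\xi\,ds\\
=\E\big[P(x-\alpha\xi+\zeta)-P(x-\rho\xi+\zeta)\big].
\end{multline*}
The first projection is within $\rho$ of $p$. The second is within $3\rho$ of $x$, because $\|\xi\|\le2$. Combining this with \eqref{eq:a1} proves \eqref{eq:rec}. \hfill$\square$

\subsection{Two Estimation Lemmas}

\begin{lemma}\label{lem:probe}
Let $F$ be $L$-Lipschitz on $u+\rho\B$, and let $\zeta$ be uniform in $\rho\B$. An error-free probe satisfies
\[
\E\,G[F](u)=\E\,\nabla F(u+\zeta),\qquad \E\|G[F](u)\|^2\le2L^2.
\]
Measurement errors change the probe by at most $\sqrt n\,\tau/\rho$.
\end{lemma}

\emph{Proof.} Let $\psi(\omega):=(F(u+\rho\omega)-F(u-\rho\omega))/(2\rho)$, with $\omega$ uniform on the unit sphere. By the divergence theorem, $\E G=n\,\E[\psi(\omega)\omega]=\E\nabla F(u+\zeta)$. The function $\psi$ is odd and $L$-Lipschitz. The Poincar\'e inequality on the sphere therefore gives $\E\psi^2\le L^2/(n-1)$. By orthonormality, $\E\|G\|^2=n\E\psi^2\le2L^2$. Errors change each of the $n$ coefficients by at most $\tau/\rho$. \hfill$\square$

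\begin{lemma}\label{lem:mean}
Let $\E\|Z-\E Z\|^2\le v^2$. Suppose that independent copies of $Z$ are observed with arbitrary errors of norm at most $\eta$. With probability at least $1-e^{-M/8}$, their robust mean is within $6v/\sqrt N+3\eta$ of $\E Z$.
\end{lemma}

\emph{Proof.} By Chebyshev's inequality, each error-free average is within $2v/\sqrt N$ of $\E Z$ with probability at least $\frac34$. By Hoeffding's inequality, this holds for more than half of them with probability at least $1-e^{-M/8}$. Call the corresponding observed averages good. They lie within $a:=2v/\sqrt N+\eta$ of $\E Z$, so their balls have radius at most $2a$. The selected ball then has radius at most $2a$, and it contains a good average. Its center is within $3a$ of $\E Z$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:round}}\label{app:round}

We have $x_0+\rho\B\subseteq\sX$. Fix a round with $x+\rho\B\subseteq\sX$ and condition on the past. The round uses $m+2$ robust means. We show that all claims hold if each of them meets the bound of Lemma~\ref{lem:mean}. Since $\sum_k(m+2)e^{-M_k/8}\le\sum_k\delta/(2(k+1)^2)<\delta$, the proposition then follows by induction.

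Put $d:=\|\bar x-x\|$. Since $\phi(\bar x)+d^2/(2\alpha)\le\phi(x)\le\phi(\bar x)+d$, we have $d\le2\alpha$. We will also use $\alpha\le\theta\le\frac1{100}$, $\rho\le\alpha/16$ and $\ell>1$.

\smallskip
\noindent\textbf{Step 1)} \emph{The gradient estimates are accurate.}

On $x+\rho\B$ we have $F_j=\phi_j$. A probe is linear in $F$ and exact for affine functions. The difference between $\phi_j$ and its linearization at $x$ is $\rho$-Lipschitz on this ball. By Lemma~\ref{lem:probe}, the error-free probe has bias at most $\rho$ and variance at most $2\rho^2$. Lemma~\ref{lem:mean} and \eqref{eq:tau} give
\[
\|\xi_j-\nabla\phi_j(x)\|\le\rho+\frac{6\sqrt2\,\rho}{\sqrt N}+\frac{3\sqrt n\,\tau}{\rho}\le2\rho .
\]
The same bound holds for every $\xi_\lambda$. In particular $\|\xi_\lambda\|\le2$, so all commands of the round lie within $2\alpha+\rho\le3\alpha$ of $x$.

\smallskip
\noindent\textbf{Step 2)} \emph{The hidden inputs are close to the proximal point.}

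We first claim that
\begin{equation}\label{eq:cut}
\min_i\langle y^i,\lambda-\lambda^i\rangle\le4\rho^2\quad\text{for all }\lambda\in\Delta .
\end{equation}
If some $y^i$ has equal entries, its term is zero. Otherwise $m\ge1$, and there are $I$ cuts through centroids. By Gr\"unbaum's theorem \cite{grunbaum}, each retains at most a fraction $1-1/e$ of the $m$-dimensional volume. Hence $\mathrm{vol}(\Delta_{I+1})<\rho^{2m}\mathrm{vol}(\Delta)$. The set $(1-\rho^2)\lambda+\rho^2\Delta$ therefore contains a point $\lambda'$ with $\langle y^i,\lambda'-\lambda^i\rangle<0$ for some $i$. Since $\|\lambda-\lambda'\|_1\le2\rho^2$ and $\|y^i\|_\infty\le2$, \eqref{eq:cut} follows.

By the minimax theorem, the linear program in Step 2 has value at most $4\rho^2$. Put $p_i:=P(x-\alpha\xi_{\lambda^i})$. Allowing for measurement errors, we obtain for all $\lambda\in\Delta$,
\begin{equation}\label{eq:cert}
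\sum_iw_i\big(\phi_\lambda(p_i)-\phi_{\lambda^i}(p_i)\big)\le4\rho^2+2\tau\le5\rho^2 .
\end{equation}

The function $H(z,\lambda):=\phi_\lambda(z)+\|z-x\|^2/(2\alpha)$ is $(1/\alpha-1)$-strongly convex in $z$ and affine in $\lambda$. It has a saddle point $(\bar x,\bar\lambda)$ on $\sX\times\Delta$. Let $q_i:=\|p_i-\bar x\|$. The projection inequality and Step 1 give
\begin{gather*}
\langle\xi_{\lambda^i}+(p_i-x)/\alpha,\ \bar x-p_i\rangle\ge0,\\
\|\nabla\phi_{\lambda^i}(p_i)-\xi_{\lambda^i}\|\le q_i+d+2\rho.
\end{gather*}
Using $H(p_i,\bar\lambda)\ge H(\bar x,\bar\lambda)\ge H(\bar x,\lambda^i)$, and then strong convexity at $p_i$, we get
\begin{align*}
\phi_{\bar\lambda}(p_i)-\phi_{\lambda^i}(p_i)
&\ge H(\bar x,\lambda^i)-H(p_i,\lambda^i)\\
&\ge\tfrac12\big(\tfrac1\alpha-1\big)q_i^2-(q_i+d+2\rho)q_i\\
&\ge\frac{q_i^2}{4\alpha}-(d+2\rho)q_i\\
&\ge\frac{q_i^2}{8\alpha}-2\alpha(d+2\rho)^2 .
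\end{align*}
Average with the weights $w_i$ and apply \eqref{eq:cert}. This yields
\[
Q:=\Big(\sum_iw_iq_i^2\Big)^{1/2}\le4\alpha(d+2\rho)+\sqrt{40\alpha}\,\rho\le\frac d{25}+\rho .
\]
Define $\bar p:=\sum_iw_ip_i\in\sX$ and $D:=(\sum_iw_i\|p_i-x\|^2)^{1/2}$. Then $\|\bar p-\bar x\|\le Q$ and $D\le d+Q\le1.04\,d+\rho$.

\smallskip
\noindent\textbf{Step 3)} \emph{The ramp locates $\bar p$.}

Condition on the outcome of the first two steps. The error-free samples $Z$ are then independent and identically distributed. By Lemma~\ref{lem:probe},
\[
\E Z=-\sum_iw_i\int_\rho^\alpha\E\,\nabla F_{\lambda^i}(x-s\xi_{\lambda^i}+\zeta)\,ds .
\]
The two parts of Lemma~\ref{lem:rec}, together with Lemma~\ref{lem:probe}, give
\begin{gather*}
\|x+\E Z-\bar p\|\le\alpha(D+3\rho)+4\rho,\\
\E\|Z\|^2\le2(1+\alpha)^2\ell^2(D+3\rho)^2\le4\ell^2(D+3\rho)^2 .
\end{gather*}
Measurement errors change a sample by at most $\ell\alpha\sqrt n\,\tau/\rho\le\alpha\rho/6$. Put $\hat p:=x+\hat Z$. By Lemma~\ref{lem:mean} and the choice of $N$,
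\begin{align}
\|\hat p-\bar p\|&\le(\alpha+\theta)(D+3\rho)+4\rho+\alpha\rho/2\nonumber\\
&\le2.08\,\theta d+5\rho .\label{eq:e1}
\end{align}
Adding $\|\bar p-\bar x\|\le Q$ gives
\begin{equation}\label{eq:e2}
\|\hat p-\bar x\|\le d/10+6\rho .
\end{equation}

\smallskip
\noindent\textbf{Step 4)} \emph{The contraction restores interiority.}

By \eqref{eq:e2}, $0.9\,d-6\rho\le\|\hat Z\|\le1.1\,d+6\rho$. Substituting the lower bound into \eqref{eq:e1} gives
\[
\|\hat p-\bar p\|\le3\theta\|\hat Z\|+6\rho=tr-2\rho .
\]
The upper bound gives $t\le d/30+9\rho/r<1$. Since $\sX$ is convex and contains $r\B$,
\[
\hat p+2\rho\B\subseteq\bar p+tr\B\subseteq\sX+t\sX=(1+t)\sX .
\]
Dividing by $1+t\le2$ shows that $x_{k+1}+\rho\B\subseteq\sX$. Finally, $\|x_{k+1}-\hat p\|=t\|x_{k+1}\|\le t$, so
\[
\|x_{k+1}-\bar x\|\le\frac d{10}+\frac d{30}+\frac{15\rho}r\le\frac d7+\alpha\sigma .
\]
This proves \eqref{eq:round}. \hfill$\square$

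\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:nc}}\label{app:main}

We work on the event of Proposition~\ref{prop:round}. Let $d_k:=\|\bar x_k-x_k\|$, and use the Moreau envelope as a Lyapunov function:
\[
V_k:=\phi(\bar x_k)+\frac{d_k^2}{2\alpha}-\phi^*\ge0 .
\]
Since $\phi$ is $1$-Lipschitz on $\sX\subseteq\B$, we have $V_0\le\phi(0)-\phi^*\le1$ and
\begin{equation}\label{eq:val}
\phi(x_k)-\phi^*\le V_k+d_k .
\end{equation}
By \eqref{eq:round}, $\|x_{k+1}-\bar x_k\|^2\le d_k^2/2+2\alpha^2\sigma^2$. Using $\bar x_k$ as a candidate in the proximal problem at $x_{k+1}$ gives
\begin{equation}\label{eq:desc}
V_{k+1}\le V_k-\frac{d_k^2}{4\alpha}+\alpha\sigma^2 .
\end{equation}

Suppose that $\phi$ is $\mu'$-strongly convex with $\mu'\ge0$, and let $x^*$ minimize it over $\sX$. The optimality condition of \eqref{eq:prox} gives
\begin{equation}\label{eq:sub}
\phi(\bar x_k)-\phi^*\le\frac{\langle x_k-\bar x_k,\bar x_k-x^*\rangle}{\alpha}-\frac{\mu'}2\|\bar x_k-x^*\|^2 .
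\end{equation}

\emph{Theorem~\ref{thm:main}, part 1).} The inner product in \eqref{eq:sub} equals $\langle x_k-\bar x_k,x_k-x^*\rangle-d_k^2$, which is at most $2d_k-d_k^2$. Thus $V_k\le2d_k/\alpha$, and \eqref{eq:desc} yields
\[
V_{k+1}\le V_k-\frac\alpha{16}\big(V_k^2-16\sigma^2\big).
\]
The right-hand side is increasing in $V_k$ on $[0,4\sigma]$, so the bound $V_k\le4\sigma$ persists once it holds. While $U_k:=V_k-4\sigma$ is positive, $U_{k+1}\le U_k-\alpha U_k^2/16$. Hence $1/U_{k+1}\ge1/U_k+\alpha/16$ whenever $U_{k+1}>0$. For all admissible $\alpha$ and $\sigma$, it follows that
\begin{equation}\label{eq:rate}
V_k\le\frac{16}{\alpha k}+4\sigma,\qquad k\ge1 .
\end{equation}
Summing \eqref{eq:desc} over $K\le k<2K$ shows that some such $k$ has
\[
d_k^2\le\frac{4\alpha V_K}K+4\alpha^2\sigma^2\le\Big(\frac8K+2\alpha\sigma\Big)^2 .
\]
For this $k$, \eqref{eq:val} and \eqref{eq:rate} give $\phi(x_k)-\phi^*\le17/(\alpha K)+5\sigma$. Selecting by measured values loses at most $2\tau\le\sigma$. The total is at most $\epsilon'$, and \eqref{eq:pen} applies.

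\smallskip
\emph{Theorem~\ref{thm:main}, part 2).} Now $\phi$ is $\mu'$-strongly convex with $0<\mu'\le1$. The right-hand side of \eqref{eq:sub} is at most $d_k^2/(2\alpha^2\mu')$. Hence $V_k\le d_k^2/(\alpha^2\mu')$, and
\[
V_{k+1}\le(1-\alpha\mu'/4)V_k+\alpha\sigma^2 .
\]
It follows that $V_K\le e^{-\alpha\mu'K/4}+4\sigma^2/\mu'\le\epsilon'^2/4$. Since $d_K\le\sqrt{2\alpha V_K}$, \eqref{eq:val} gives $\phi(x_K)-\phi^*\le\epsilon'$.

\smallskip
\emph{Theorem~\ref{thm:main}, part 3).} Every input $z$ applied in round $k$ is within $3\alpha$ of $x_k$, because $P$ is nonexpansive. By \eqref{eq:val}, \eqref{eq:rate} and $d_k\le2\alpha$,
\[
\phi(z)-\phi^*\le\frac{16}{\alpha k}+4\sigma+5\alpha\le\epsilon'.
\]

\emph{Theorem~\ref{thm:nc}.} Inequality \eqref{eq:desc} does not use convexity. Summing it over $k<K$ gives $\min_{k<K}d_k/\alpha\le2/\sqrt{\alpha K}+2\sigma$. By \eqref{eq:round},
\[
\tfrac67d_k-\alpha\sigma\le\|x_{k+1}-x_k\|\le\tfrac87d_k+\alpha\sigma .
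\]
The selected index therefore has $d_k/\alpha\le8/(3\sqrt{\alpha K})+5\sigma\le\epsilon$.

Each measurement count is the number of rounds times $\tilde O(n/r^2+m)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

We use the hidden-direction argument of oracle complexity \cite{ny}. If $v$ is uniform on the unit sphere of $\R^k$, $y$ is fixed and $0\le c<1$, then \cite[Lemma 2.2]{ball}
\begin{equation}\label{eq:cap}
\Pr\big(\langle v,y\rangle>c\|y\|\big)\le e^{-kc^2/2}.
\end{equation}
In each case we define a random plant and a set of \emph{typical} commands with three properties. Each fixed command is typical with probability at least $1-\beta$. On typical commands, the measurement equals a reference function that does not depend on the random plant. Typical commands have true cost at least $f^*+\frac18$.

These properties suffice. Fix the controller's random seed and run it against the reference function. Its $T+1$ commands do not depend on the plant, so all are typical with probability at least $1-(T+1)\beta$. On that event the true run is identical, and its final command fails.

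Below, $\hat z:=z/\|z\|$, with $\hat z:=0$ if $z=0$.

\smallskip
\noindent\textbf{Case 1)} \emph{No known interior point.}

Let $v,v'$ be a uniformly random orthonormal pair. Write $(a,b,z)$ for $av+bv'+z$, with $z\perp v,v'$. Define
\[
\mathcal K:=\{b\ge0,\ \|z\|+b\le a\},\quad \sX:=\mathcal K\cap\B,\quad f:=-b .
\]
The set $\sX$ contains the origin and the ball of radius $\frac16$ about $(\frac12,\frac15,0)$. It also contains $(1,1,0)/\sqrt2$, so $f^*\le-1/\sqrt2$.

Call $u=(a,b,z)$ typical if $|a|,|b|\le\|u\|/5$. By \eqref{eq:cap}, this fails with probability at most $4e^{-n/50}$. A typical $u$ has $|a|,|b|\le\|z\|/4$. Put
\[
p:=\frac{a+\|z\|}2\,(1,0,\hat z),\qquad \kappa:=\frac{\|z\|-a}2\ge|b| .
\]
Then $p\in\mathcal K$ and
\[
u-p=\kappa\,(-1,1,\hat z)+(\kappa-b)(0,-1,0).
\]
This is a nonnegative combination of outward normals of $\mathcal K$, both at $p$ and at $p':=p/\max\{1,\|p\|\}$. The vector $p-p'$ is normal to $\B$ at $p'$. Hence $P(u)=p'$, whose cost is $0$. The reference function is identically zero.

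\smallskip
\noindent\textbf{Case 2)} \emph{Unknown metric.}

Let $v$ be a uniform unit vector orthogonal to the first coordinate vector $e_1$. In this case and the next, write $(a,b,z)$ for $ae_1+bv+z$, with $z\perp e_1,v$. Define
\begin{gather*}
\mathcal Z:=\{(b,z):b\ge0,\ \|z\|+b\le1\},\\
\mathcal Y:=\{(a,b,z):(b,z)\in\mathcal Z,\ -1\le a\le1+b\},\\
S(a,b,z):=(a,\ b-a+\tfrac14,\ z).
\end{gather*}
Let $\sX:=S^{-1}(\mathcal Y)$ and $f:=-a$, so that $f^*=-2$. The plant applies $S^{-1}(\mathrm{Proj}_{\mathcal Y}(S(u)))$. This is the nearest point of $\sX$ for the quadratic form $a^2+(b-a)^2+\|z\|^2$, whose eigenvalues are $1$ and $(3\pm\sqrt5)/2$. The defining inequalities give $\frac16\B\subseteq\sX\subseteq4\B$.

Call $u=(a,b,z)$ typical if $b\le\frac35\|(b,z)\|$, which implies $b\le\frac34\|z\|$. By \eqref{eq:cap}, this fails with probability at most $e^{-9(n-1)/50}$. We claim that the first coordinate of the applied input is then $a$ clipped to $[-1,1]$.

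If $a\le1$, project $S(u)$ onto the larger set $[-1,\infty)\times\mathcal Z$. The result has first coordinate $\max\{a,-1\}$ and lies in $\mathcal Y$, so it is the projection onto $\mathcal Y$.

If $a>1$, put $p:=(1,0,z/\max\{1,\|z\|\})\in\mathcal Y$ and $\kappa:=\max\{0,\|z\|-1\}$. Then
\begin{multline*}
S(u)-p=(a-1)(1,-1,0)+\kappa\,(0,1,\hat z)\\
+(\kappa+\tfrac34-b)(0,-1,0).
\end{multline*}
The coefficients are nonnegative, since $b\le\frac34\|z\|\le\frac34+\kappa$. Each nonzero term is an outward normal of a constraint active at $p$. Thus $p$ is the projection, and the claim follows.

The cost of a typical command is therefore independent of $v$ and at least $-1$. Scaling space by $\frac14$ gives $\frac1{24}\B\subseteq\sX\subseteq\B$ and a gap of $\frac14$.

\smallskip
\noindent\textbf{Case 3)} \emph{Nonsmooth cost.}

Put $A:=\|z\|-a$ and $B:=\|z\|+a$. Both are convex functions. Define
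\[
\sX:=\{A\le1,\ B\le b\le1\},\qquad f:=\max\{A,\ B-b\}.
\]
The set $\sX$ lies between the balls of radii $\frac14$ and $2$ about $-e_1/2$. The cost is convex and $\sqrt3$-Lipschitz. On $\sX$ it takes values in $[-\frac12,1]$, and it equals $-\frac12$ at $(\frac12,1,0)$.

We claim that every command $u=(a,b,z)$ with $|b|\le\|z\|$ satisfies
\begin{equation}\label{eq:clip}
f(P(u))=\min\{1,\max\{0,\|z\|-a\}\}.
\end{equation}
By rotational symmetry in $z$, the coordinates $(A',B',b')$ of $P(u)$ minimize
\[
\tfrac12(A'-A)^2+\tfrac12(B'-B)^2+(b'-b)^2
\]
subject to $A'\le1$, $B'\le b'\le1$ and $A'+B'\ge0$. Attach a multiplier $\nu\ge0$ to the last constraint, with $\nu(A'+B')=0$. The remaining problem separates and gives
\begin{gather*}
A'=\min\{A+\nu,\,1\},\\
B'=\min\Big\{B+\nu,\ \frac{B+\nu+2b}3,\ 1\Big\},
\end{gather*}
with $b'=B'$ whenever $B+\nu\ge b$. Note that $B'-b'\le0$ and $A+B=2\|z\|\ge2|b|$. There are three possibilities.
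\begin{itemize}
\item If $A\ge1$, then $A'=1$ and the cost is $1$.
\item If $0<A<1$, then $\nu=0$ already gives $A'+B'\ge0$, because $A+B$, $3A+B+2b$ and $A+1$ are nonnegative. The cost is $A$.
\item If $A\le0$, then $B\ge2|b|$, so $b'=B'\ge0$. Either $\nu=0$ and $A'=A$, or $A'=-B'$. In both cases $A'\le0$, and the cost is $0$.
\end{itemize}
This proves \eqref{eq:clip}.

Let $y:=u-ae_1$, which does not depend on $v$. Call $u$ typical if $b^2\le\tau\|y\|^2$. By \eqref{eq:cap}, this fails with probability at most $2e^{-(n-1)\tau/2}$. Since $\tau\le\frac12$, a typical command has $|b|\le\|z\|$. It also has $0\le\|y\|-\|z\|\le\tau\|y\|$.

Take as reference the right-hand side of \eqref{eq:clip} with $\|y\|$ in place of $\|z\|$. Now move $-e_1/2$ to the origin, scale space by $\frac12$, and divide the cost by $4$. Then $\frac18\B\subseteq\sX\subseteq\B$, the cost is $1$-Lipschitz, and $f^*=-\frac18$. Commands in $2\B$ correspond to $\|y\|\le4$. For such typical commands, the true cost is nonnegative and within $\tau$ of the scaled reference. The plant may therefore report the reference value, which completes the proof. \hfill$\square$

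\end{document}
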